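# Using Imperfect Instruments to Estimate Interior Position Effects Without an Experiment

Claude

*Autonomous unpublished manuscript*

## Abstract

Logs of ranked lists are confounded because items are sorted by a score that the researcher does not observe. Gui (2024) shows that an imperfect instrument, a covariate that predicts position but may also affect the outcome, can lower the variance of an experiment by up to 50%. I show that away from the ends of a list it can replace the experiment, provided that an item's outcome does not depend on the order of the other items. The method weights each outcome by the trend in the covariates of its neighbors.

Suppose items are i.i.d. given an unobserved query state of any dimension, and the covariate's mean is a low-degree, query-specific polynomial in the score quantile. Then logs alone identify a weighted average effect of moving up one position, under arbitrary confounding and effect heterogeneity. If that mean is only smooth and increasing, I obtain a convergence rate for long lists, which is minimax over a stated range of smoothness and sample sizes. The method remains approximately valid for dependent items whose scores are closely spaced and have a smooth conditional density. Identification can fail at the top position, or without a relevant covariate.

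## 1 Introduction

Search engines, marketplaces and recommender systems score a set of items and display them in order. To improve a ranking or price a slot, a firm needs to know how position affects clicks and purchases. Its logs do not answer this question directly. Items near the top would do better in any position, and the researcher often lacks the score and many of its inputs.

The usual remedy is to shuffle the list for a fraction of users (Ursu, 2018). Shuffling is costly, so these experiments are small. Gui (2024) shows how to supplement them with logs and an imperfect instrument, such as a hotel's rating. The experiment measures how far the covariate violates the exclusion restriction, and this corrects the observational estimate. Because the correction carries the experiment's noise, the variance reduction in his linear model with shuffled treatments stays below 50%, however large the logs are. His analysis relies mainly on additive errors, and it leaves dependence within a query to future work.

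This paper shows that dependence within a query can supply the correction. An item may reach a position because its own score is good, or because its competitors happen to be few. In the second case the items above it are spread thinly, so their covariates change quickly from one position to the next. That rate of change is a noisy measure of exactly the weight needed to remove confounding.

Write $Z_{[k]}$ and $Y_{[k]}$ for the covariate and outcome at position $k$. The simplest version of the method identifies the effect of moving from position $k+1$ to position $k$ as

$$
\frac{E\left[(Z_{[k-1]}-Z_{[k-2]})\,Y_{[k]}-(Z_{[k+3]}-Z_{[k+2]})\,Y_{[k+1]}\right]}{E\left[Z_{[k-1]}-Z_{[k-2]}\right]}. \tag{1}
$$

I prove four results for $n$ logged lists of length $L$. Throughout, covariates and outcomes are bounded, and the ordering affects an item's outcome only through its own position.

1. **Exact identification.** Let items be i.i.d. given an unobserved query state. Let the first stage, the mean of $Z$ given the score quantile, be a polynomial of degree at most $d$ with query-specific coefficients. If $Z$ is relevant, logs identify a weighted average effect of each one-position move other than the first and last $d+1$. The estimator is $\sqrt n$-consistent for fixed $L$ (Theorem 1).
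2. **Optimal rate.** If instead the first stage has $d+1$ bounded derivatives and a slope bounded away from zero, the error at interior positions is of order $n^{-1/2}+(nL)^{-d/(2d+3)}+L^{-d}$. This is minimax when $d\ge3$ and $n\le L^{2d+1}$ (Theorem 2).
3. **Dependent items.** The i.i.d. assumption can be replaced by a smooth conditional density for the scores. Any item's covariate may then affect any item's outcome. With a relevant covariate and score gaps of order $1/L$, the bias is $O(L^{-d})$ (Theorem 3).
4. **Limits.** Without a relevant covariate, an error of order $1/L$ can be unavoidable. The effect of moving to the top position is not identified even with a linear first stage (Theorem 4).

**Table 1: Data requirements (✓ is required)**

| Method | Outcome | Position | Covariate | Query identifier | Score | Experiment |
|---|---|---|---|---|---|---|
| Gui (2024) | ✓ | ✓ | ✓ | | | ✓ |
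| Regression discontinuity | ✓ | ✓ | | ✓ | ✓ | |
| This paper | ✓ | ✓ | ✓ | ✓ | | |

Section 2 discusses earlier work and Section 3 describes the model. Section 4 derives the estimator and Section 5 studies its precision. Section 6 allows dependent items, Section 7 shows where experiments are still needed, and Section 8 concludes.

## 2 Literature Review

The starting point is Gui (2024), who takes the term imperfect instrument from Nevo and Rosen (2012). In that paper, as in Kallus et al. (2018) and Chen et al. (2021), an experiment identifies the effect or the bias. My results do not contradict the limits found in that literature. They use a restriction that it does not impose: treatment is assigned by sorting.

Several methods estimate position effects without shuffling. Narayanan and Kalyanam (2015) compare ads with nearly tied scores, which requires observing the scores. Agarwal et al. (2019) use logs from several rankers. Chen et al. (2024) characterize identification when relevance is a function of recorded features. Islam et al. (2026) use the heteroskedasticity instruments of Lewbel (2012), which require exogenous features. My method uses one ranker with unobserved scores, and allows an endogenous covariate.

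Competitors' characteristics are familiar instruments (Berry et al., 1995; Sørensen, 2007), and Borusyak and Hull (2023) recenter instruments using a known shock distribution. Here competitors' covariates are correlated with the unobserved query state, and their distribution is unknown and differs across queries.

The closest idea is that of Eckles et al. (2020), who construct weights that balance a latent variable in a regression discontinuity design. They observe the running variable and know its noise distribution. Pei and Shen (2017) study a mismeasured running variable at a fixed cutoff. In my setting there is no fixed cutoff and no measurement model common to all queries. My weights are noisy versions of balancing weights (Li et al., 2018), and they remove a latent distribution in the spirit of Bonhomme (2012). The smooth-density condition of Section 6 follows Lee (2008), and the facts about uniform order statistics are classical (David and Nagaraja, 2003). To my knowledge, the neighbor weights and the identities behind Theorems 1 and 3 are new.

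## 3 Setup

A query has $L$ items. Item $i$ has a score $S_i$, a pretreatment covariate $Z_i$, and potential outcomes $Y_i(1),\dots,Y_i(L)$, one for each position. Covariates and outcomes lie in $[-1,1]$ and may be binary. The algorithm lists the items in increasing order of score, so a small score is good.

Let $X_i$ be the position of item $i$, and let $[k]$ be the item at position $k$. For $n$ independent and identically distributed queries, the researcher observes

$$
(Z_{[k]},Y_{[k]})_{k=1}^L,\qquad Y_{[k]}\equiv Y_{[k]}(k).
$$

Scores are never observed. I call the move from position $k+1$ to position $k$ *step $k$*.

### 3.1 Assumptions

**Assumption 1 (Conditionally independent items).** There is an unobserved query state $\omega$ such that:

(i) given $\omega$, the pairs $(S_i,Z_i)$ are i.i.d., and $S_i$ has a continuous distribution function $F_\omega$;

(ii) the mean of $Y_i(k)$ given $\omega$ and all scores and covariates is a function of $(\omega,k,S_i,Z_i)$.

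The state can have any dimension and can change the whole joint distribution of scores, covariates and outcomes. Outcomes may depend on the item's score and covariate in any way, so neither unconfoundedness nor exclusion is assumed. Realized clicks may be dependent across items.

The score quantile $V_i=F_\omega(S_i)$ is uniform given $\omega$. Define the first stage and the mean response by

$$
a_\omega(v)=E[Z_i\mid\omega,V_i=v],\qquad \mu_\omega(k,v)=E[Y_i(k)\mid\omega,V_i=v].
$$

Let $\pi_k(v)=\binom Lk v^k(1-v)^{L-k}$, the probability that $v$ lies between $V_{[k]}$ and $V_{[k+1]}$. For a first stage with a bounded derivative, the parameter of interest is

$$
\tau_k=\frac1{D_k}\,E\int_0^1 a_\omega'(v)\pi_k(v)\,\{\mu_\omega(k,v)-\mu_\omega(k+1,v)\}\,dv, \tag{2}
$$

where

$$
D_k=E\int_0^1a'_\omega(v)\pi_k(v)\,dv=E[Z_{[k+1]}-Z_{[k]}].
$$

The last equality follows by integrating $a'_\omega$ from $V_{[k]}$ to $V_{[k+1]}$. The relevance condition is $D_k\ne0$, and it can be checked in the logs.

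If $a'_\omega$ always has the same sign, $\tau_k$ is a convex average of causal effects for items on the margin between the two positions. In an additive model, $\mu_\omega(k,v)=\theta_k+u_\omega(v)$, it equals $\theta_k-\theta_{k+1}$ whatever the signs are.

## 4 Estimation Strategies

### 4.1 Intuition

Comparing adjacent positions is not enough. If $\mu_\omega(k,v)=\theta_k-\rho v$, then

$$
E[Y_{[k]}-Y_{[k+1]}]=\theta_k-\theta_{k+1}+\frac{\rho}{L+1}.
$$

When $\theta_k$ declines smoothly along the list, the bias is of the same order as the effect. Added over the steps, it does not vanish as $L$ grows.

Sorting does determine the propensity score as a function of the hidden quantile. An item with quantile $v$ takes position $k$ with probability $p_k(v)=\binom{L-1}{k-1}v^{k-1}(1-v)^{L-k}$, and

$$
\frac vk\,p_k(v)=\frac{1-v}{L-k}\,p_{k+1}(v)=\frac{\pi_k(v)}L. \tag{3}
$$

So weighting position $k$ by $v/k$ and position $k+1$ by $(1-v)/(L-k)$ would remove all confounding.

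These weights have a simple meaning. The first is the expected gap between consecutive quantiles *above* an item at position $k$. The second is the expected gap *below* an item at position $k+1$. Gaps in quantiles appear as gaps in $Z$, multiplied by the unknown slope $a'_\omega(v)$. That slope multiplies both sides of (3), so it need not be known.

### 4.2 Weighting

Fix a degree $d\ge1$ and a window size $h$ with

$$
d+1\le h\le\min(k-1,\,L-k-1). \tag{4}
$$

**Lemma 1.** There are unique coefficients $c_1,\dots,c_h$, given by a polynomial in $r$ of degree at most $d$, such that

$$
\sum_{r=1}^hc_rP(r)=P(-1)-P(0)\quad\text{for every polynomial $P$ of degree at most $d$.} \tag{5}
$$

They satisfy $|c_r|\le C/h^2$, where $C$ depends only on $d$.

The proof is in Appendix A.1. The procedure has two steps.

1. In each query, compute
$$
A_k=\sum_{r=1}^hc_rZ_{[k-r]},\qquad B_k=-\sum_{r=1}^hc_rZ_{[k+1+r]}.
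$$
2. With $\mathbb E_n$ denoting the average over queries, compute
$$
\widehat\tau_k=\frac{\mathbb E_n[A_kY_{[k]}-B_kY_{[k+1]}]}{\mathbb E_n[A_k]}.
$$

Both weights extrapolate the change in $Z$ from position $k$ to $k+1$. The weight $A_k$ does so from above and $B_k$ from below. For $(d,h)=(1,2)$ the coefficients are $(1,-1)$, which gives (1). For $(d,h)=(2,3)$ they are $(3,-5,2)$.

The next lemma shows that extrapolation by position is exact in expectation, although the hidden gaps are irregular.

**Lemma 2.** Let $T_1<\dots<T_N$ be the order statistics of $N\ge h$ independent uniforms on $[0,w]$. For every polynomial $g$ of degree at most $d$,

$$
\sum_{r=1}^hc_r\,E[g(T_r)]=-\frac{w}{N+1}\,g'(0).
$$

**Proof.** For $g(t)=t^q$ with $1\le q\le d$,

$$
E[T_r^q]=w^q\,\frac{r(r+1)\cdots(r+q-1)}{(N+1)\cdots(N+q)}. \tag{6}
$$

This is a polynomial of degree $q$ in $r$ that vanishes at $r=0$. At $r=-1$ it vanishes if $q\ge2$ and equals $-w/(N+1)$ if $q=1$. Apply (5). Constants contribute nothing because $\sum_r c_r=0$. ∎

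**Theorem 1.** Suppose Assumption 1 and (4) hold, and every $a_\omega$ is a polynomial of degree at most $d$. Then $E[A_k]=E[B_k]=D_k$, and

$$
\begin{aligned}
E[A_kY_{[k]}]&=E\int_0^1 a'_\omega(v)\pi_k(v)\,\mu_\omega(k,v)\,dv,\\
E[B_kY_{[k+1]}]&=E\int_0^1 a'_\omega(v)\pi_k(v)\,\mu_\omega(k+1,v)\,dv.
\end{aligned} \tag{7}
$$

If $D_k\neq0$, then $\tau_k$ is identified from the logs, and for fixed $L$,

$$
\sqrt n(\widehat\tau_k-\tau_k)\Rightarrow N(0,\Omega_k),\qquad \Omega_k=\frac{E\left[\{A_k(Y_{[k]}-\tau_k)-B_kY_{[k+1]}\}^2\right]}{D_k^2}.
$$

**Proof.** Given $\omega$ and $V_{[k]}=v$, the distances $v-V_{[k-r]}$ are the order statistics of $k-1$ uniforms on $[0,v]$. Given $\omega$ and $V_{[k+1]}=v$, the distances $V_{[k+1+r]}-v$ are the order statistics of $L-k-1$ uniforms on $[0,1-v]$. Lemma 2, with $g(t)=a_\omega(v\mp t)$, gives

$$
E[A_k\mid\omega,V_{[k]}=v]=\frac vk\,a'_\omega(v),\qquad E[B_k\mid\omega,V_{[k+1]}=v]=\frac{1-v}{L-k}\,a_\omega'(v). \tag{8}
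$$

Given $\omega$ and all quantiles, covariates are independent across items, and $A_k$ does not use the covariate of item $[k]$. Assumption 1(ii) therefore gives $E[A_kY_{[k]}]=E[A_k\,\mu_\omega(k,V_{[k]})]$, and likewise for $B_k$. Since $V_{[k]}$ has density $Lp_k$, equations (3) and (8) give (7). Setting all outcomes to one gives the means of $A_k$ and $B_k$. The limit follows from the central limit theorem and Slutsky's lemma. ∎

The theorem also covers the multiplicative click model $\mu_\omega(k,v)=\theta_k u_\omega(v)$. There $\theta_{k+1}/\theta_k=E[B_kY_{[k+1]}]/E[A_kY_{[k]}]$ whenever the denominator is nonzero.

## 5 Efficiency Gain

### 5.1 The value of a logged query

A simple benchmark shows how much noise the weights add. Let $a_\omega(v)=\alpha_\omega+\beta v$ with $\beta\ne0$, and let $Z_i$ have constant variance given $(\omega,V_i)$. Let $R^2$ be the within-query share of the variance of $Z_i$ explained by $V_i$. Suppose that, unknown to the researcher, outcomes are independent noise with mean zero and variance $\sigma^2$. A difference in means from $n_E$ shuffled queries then estimates a step with variance $2\sigma^2/n_E$.

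**Lemma 3.** In this benchmark take $L=2k$, $d=1$ and $h=k-1$. As $L\to\infty$,

$$
\frac{2\sigma^2}{\Omega_k}\to\frac{R^2}{8-7R^2}.
$$

The proof is in Appendix A.1. For the middle step, one logged query is thus worth $R^2/(8-7R^2)$ shuffled queries. Gui's simulation uses $R^2=0.6$ and 19 observational units per experimental unit. At those values the logs are worth three times the experiment, and inverse-variance weighting lowers the variance for this step by 75%. The reduction tends to 100% as the logs grow.

### 5.2 Nonparametric first stage

I now drop the polynomial form. Let $\mathcal P$ be the set of models satisfying Assumption 1 in which every $a_\omega$ is $d+1$ times continuously differentiable on $[0,1]$, with

$$
0<\gamma\le a'_\omega\le M,\qquad |a_\omega^{(d+1)}|\le M.
$$

No smoothness is imposed on outcomes. Fix $\delta\in(0,1/2)$ and call $k$ *interior* if $\delta L\le k\le(1-\delta)L$. Let $\widetilde\tau_k$ be $\widehat\tau_k$ truncated to $[-2,2]$, and zero if its denominator vanishes.

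**Theorem 2.** There are constants $C$ and $L_0$, depending only on $(d,\gamma,M,\delta)$, such that the following hold for all $L\ge L_0$ and interior $k$.

(a) For every $h$ satisfying (4),

$$
\sup_{\mathcal P}E(\widetilde\tau_k-\tau_k)^2\le C\left\{\frac1n+\frac{L^2}{nh^3}+\Big(\frac hL\Big)^{2d}\right\}.
$$

A suitable $h$ makes this at most $C\{n^{-1}+(nL)^{-2d/(2d+3)}+L^{-2d}\}$.

(b) Suppose $d\ge3$, $\gamma\le1/4$, $M\ge1$ and $n\le L^{2d+1}$. Every estimator $\check\tau$ based on the logs satisfies

$$
\sup_{\mathcal P}E(\check\tau-\tau_k)^2\ge C^{-1}\left\{n^{-1}+(nL)^{-2d/(2d+3)}\right\}.
$$

This remains true if $\mu_\omega(k,v)-\mu_\omega(k+1,v)$ is known to be constant.

The proofs are in Appendices A.2 and A.3. In the range of part (b), the term $L^{-2d}$ is dominated, so the bounds match. With unlimited logs and $h=d+1$, the error is $O(L^{-d})$. For $d\ge2$ this is of smaller order than the $1/L$ bias of the adjacent comparison in Section 4.1.

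## 6 Extension to Dependent Items

Assumption 1 treats items as draws from a query-specific population. A travel site may instead rank the same hotels every day, and one hotel's rating may affect another's clicks. The same estimator handles this case under a different assumption.

**Assumption 2 (Smooth scores).** There is an unobserved variable $U$ such that:

(i) all covariates $Z_i$ and all means $\mu_i(k)\equiv E[Y_i(k)\mid U,S_1,\dots,S_L]$ are functions of $U$;

(ii) given $U$, the score vector has density $e^{\psi_U}$ on $J^L$ for an interval $J$, and the partial derivatives of $\psi_U$ of orders $1,\dots,d+1$ are continuous and bounded by $M$.

Items need not be independent or identically distributed, and $\mu_i(k)$ may depend on every covariate in the query. The assumption says that, after fixing everything that matters for mean outcomes, some smooth variation in the scores remains. Its distribution is unknown and may depend on all confounders.

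Take $h=d+1$ and $d+3\le k\le L-d-3$. Define

$$
\ell=\min\{1,\;S_{[k+h+2]}-S_{[k-h-1]}\},\qquad w_i=E[A_k1\{X_i=k\}\mid U].
$$

Then $E\sum_iw_i=E[A_k]$. When this is nonzero, let

$$
\tau_k^*=\frac{E\sum_iw_i\{\mu_i(k)-\mu_i(k+1)\}}{E\sum_iw_i}.
$$

This is the step effect if that effect is constant. It is a convex average of effects if the weights always have the same sign.

**Theorem 3.** Under Assumption 2, with $C$ depending only on $d$ and $M$,

$$
\Big|E[A_kY_{[k]}-B_kY_{[k+1]}]-E\sum_iw_i\{\mu_i(k)-\mu_i(k+1)\}\Big|\le C\,E[\ell^{d+1}]. \tag{9}
$$

Suppose also that

$$
|E[A_k]|\ge\gamma/L,\qquad E[\ell^{d+1}]\le ML^{-(d+1)}, \tag{10}
$$

and let $C$ depend on $\gamma>0$ as well. Then the probability limit of $\widehat\tau_k$ is within $CL^{-d}$ of $\tau^*_k$. If the step effect is constant or the weights always have the same sign, the root mean squared error of $\widetilde\tau_k$ is at most $C(L^{-d}+L/\sqrt n)$.

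The first condition in (10) is relevance, and it involves only observed data. The second says that nearby scores are about $1/L$ apart. For interior $k$ it holds, for example, if $S_i=s_i(U)+e_i$ with arbitrary uniformly bounded functions $s_i$ and independent logistic errors $e_i$. Appendix A.4 proves the theorem and verifies this example.

Adding the step estimates recovers the position curve.

**Corollary 1.** Suppose position effects are additive, with coefficients $\theta_k$. Suppose that either the model lies in $\mathcal P$, or Assumption 2 and (10) hold at all interior $k$. With $h=d+1$ and $L$ large,

$$
E\max_{j<l\ \text{interior}}\Big|\sum_{k=j}^{l-1}\widetilde\tau_k-(\theta_j-\theta_l)\Big|\le C\Big(L^{1-d}+\frac{L^2}{\sqrt n}\Big).
$$

**Proof.** Add the bounds of Theorem 2(a) or Theorem 3 over at most $L$ steps. ∎

For $d\ge2$, the interior position curve is therefore estimated consistently, up to its level, when $L\to\infty$ and $n/L^4\to\infty$.

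## 7 Where Experiments Are Still Needed

**Theorem 4.** Fix $L\ge2$.

(a) For each $k<L$, there are two models with $Z_i\equiv0$ that satisfy Assumptions 1 and 2, with $M$ depending only on $d$, and generate the same distribution of logs. Their effects at step $k$ are the constants $\pm1/(2L+2)$.

(b) There are two models that satisfy Assumption 1, have linear first stages with slope at least $1/4$, and generate the same distribution of logs. Their effects at step 1 are nonzero constants of opposite sign.

The proof is in Appendix A.5. Part (a) shows that sorting alone does not give the results above. Part (b) shows that the top of the list needs an experiment or further assumptions. Under the conditions of Theorem 1, such an experiment can be confined to the first and last $d+1$ steps.

### 7.1 Limitations

The potential outcome notation rules out effects of the order of other items. It therefore excludes cascade models, in which a click depends on which items were seen earlier. The results also need not hold when a list is rearranged after scoring, for instance to increase variety.

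With heterogeneous effects, the weights differ across steps, so the sum of the steps is not a population average effect. I do not show that the $L^{-d}$ term is sharp. Finally, the results are theoretical, and I have not measured their accuracy on real lists.

## 8 Conclusion

When treatment is assigned by sorting, the covariates of an item's neighbors carry information about how it reached its position. I use this information to build balancing weights from a covariate that is relevant but need not be exogenous or excluded.

For conditionally i.i.d. items and a polynomial first stage, the weights identify interior position effects exactly, without additive errors. Under smoothness conditions they remain accurate in long lists, including lists of dependent items. In these settings a firm can learn interior position effects from its logs and reserve its experiments for the ends of the list.

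## Appendix A: Proofs

Constants $C$ may change from line to line.

### A.1 Proof of Lemmas 1 and 3

**Lemma 1.** Write $c_r=h^{-2}\sum_{q=0}^d\alpha_q(r/h)^q$. Condition (5) for $P(r)=(r/h)^p$, $0\le p\le d$, reads

$$
\sum_{q=0}^d\alpha_q\cdot\frac1h\sum_{r=1}^h(r/h)^{p+q}=h\left[(-1/h)^p-1\{p=0\}\right].
$$

The right side is at most one in absolute value. The matrix on the left is positive definite for $h\ge d+1$ and converges to the Hilbert matrix as $h\to\infty$. The solution is therefore unique and bounded uniformly in $h$. ∎

**Lemma 3.** Let $\sigma_Z^2=Var(Z_i\mid\omega,V_i)$, so that $12\sigma_Z^2/\beta^2=(1-R^2)/R^2$. For $d=1$,

$$
c_r=-\frac{12\{r-(h+1)/2\}}{h(h^2-1)},\qquad\sum_rc_r^2=\frac{12}{h(h^2-1)}.
$$

The mean of $A_k$ given $\omega$ and the quantiles is a combination of $h-1$ uniform spacings with coefficients $O(1/h)$. It has mean $D_k=\beta/(L+1)$ and variance $O(h^{-1}L^{-2})$. Hence

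$$
\frac{E[A_k^2]}{D_k^2}=1+O(1/h)+\frac{1-R^2}{R^2}\cdot\frac{(L+1)^2}{h(h^2-1)}\to\frac{8-7R^2}{R^2}.
$$

The same holds for $B_k$, and $\Omega_k=\sigma^2E[A_k^2+B_k^2]/D_k^2$. ∎

### A.2 Proof of Theorem 2(a)

**Bias.** Condition on $\omega$ and $V_{[k]}=v$, and let $T_r=v-V_{[k-r]}$. Replacing $a_\omega(v-T_r)$ by its Taylor polynomial of degree $d$ at $v$ changes it by at most $MT_h^{d+1}$. By (6), the conditional mean of $T_h^q$ is at most $C(h/L)^q$ for $q\le d+1$. Also $\sum_r|c_r|\le C/h$. So the first identity in (8) holds up to an error $CL^{-1}(h/L)^d$. The second is handled in the same way. The identities (7) and $E[A_k]=D_k$ then hold up to errors of this order.

**Variance.** Since $\sum_r c_r=0$,

$$
A_k=\sum_rc_r\{Z_{[k-r]}-a_\omega(V_{[k-r]})\}+\sum_rc_r\{a_\omega(V_{[k-r]})-a_\omega(V_{[k]})\}.
$$

The terms of the first sum are conditionally independent with mean zero, so its second moment is at most $\sum_r c_r^2\le Ch^{-3}$. The second sum is at most $CT_h/h$ in absolute value. Thus $E[A_k^2]\le C(h^{-3}+L^{-2})$, and likewise for $B_k$.

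**Ratio.** Let $\widehat N$ and $\widehat D$ be the numerator and denominator of $\widehat\tau_k$. For any $|\tau|\le2$ and $D\ne0$,

$$
|\widetilde\tau_k-\tau|\le\frac{8\,(|\widehat N-\tau D|+|\widehat D-D|)}{|D|}. \tag{11}
$$

If $|\widehat D-D|\le|D|/2$, this follows from $|\widetilde\tau_k-\tau|\le2|\widehat N-\tau\widehat D|/|D|$. Otherwise the right side is at least 4.

Apply (11) with $\tau=\tau_k$ and $D=D_k\ge\gamma/(L+1)$ to obtain the first bound. For the second, let $b=(nL)^{-1/(2d+3)}$ and take $h=\max\{d+1,\lfloor\delta Lb/2\rfloor\}$. ∎

### A.3 Proof of Theorem 2(b)

I use the two-point bound (Tsybakov, 2009, Theorem 2.2). If two distributions of one query have chi-squared divergence at most $1/n$ and targets $\pm s$, then every estimator has mean squared error at least $s^2/C$ under one of them.

In all models below, $S_i\in[0,1]$ and $Z_i\in\{-1,1\}$, with $E[Z_i\mid\omega,S_i]=S_i/2$. For the term $1/n$, take uniform scores, let $Y_i(k)$ be an independent sign with mean $\pm1/(4\sqrt n)$, and set the other outcomes to zero.

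Let $b=(nL)^{-1/(2d+3)}$, so that $b^{2d}=1/(nLb^3)$. It remains to prove a bound of order $b^{2d}$ when $Lb^3\le1$. The condition $n\le L^{2d+1}$ gives $Lb\ge L^{1/(2d+3)}$. For a small constant $\epsilon_0$, set

$$
\epsilon=\epsilon_0b^d,\qquad\nu=\epsilon\sqrt{L/b}.
$$

Since $d\ge3$ and $L\le b^{-3}$,

$$
\nu\le\epsilon_0b,\qquad \nu b^2=\epsilon\sqrt{Lb^3}=\epsilon_0/\sqrt n. \tag{12}
$$

The construction makes the query state predict a smoothed version of position, and thereby imitate a position effect.

**Step 1: The two models.** Fix a smooth nonincreasing function $\kappa$ with $\kappa(t)+\kappa(-t)=1$ and $\kappa(t)=0$ for $t\ge1/2$. Let $\xi$ be uniform on $[0,1]$. Consider the grid points $x_j=(j+\xi)b$ that lie in $[-b,1+b]$, of which there are at most $3/b$. Attach independent fair signs $\zeta_j$ to them, and let $\omega=(\xi,(\zeta_j))$. Given $\omega$, scores have density $1+\lambda$, where

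$$
\lambda(x)=\epsilon\sum_j\zeta_j\Big\{\kappa_j(x)-\int_0^1\kappa_j\Big\},\qquad\kappa_j(x)=\kappa\Big(\frac{x-x_j}b\Big).
$$

We have $|\lambda|\le3\epsilon/b$, so $L\sup\lambda^2\le9\nu^2/b\le1$. The derivatives of the $\kappa_j$ have nonoverlapping supports, so $|\lambda^{(q)}|\le C\epsilon b^{-q}\le C\epsilon_0$ for $1\le q\le d$. For small $\epsilon_0$, the first stage $a_\omega=F_\omega^{-1}/2$ therefore satisfies $1/4\le a'_\omega\le1$ and $|a_\omega^{(d+1)}|\le1$.

Let $\zeta(x)$ be the sign at the grid point nearest to $x$. Let $H(x)$ be $Lx-k$ truncated to $[-\sqrt L\log L,\sqrt L\log L]$. For $r\in\{k,k+1\}$ define

$$
g_r(x)=\zeta(x)+e_r(x),\qquad e_r(x)=\epsilon H(x)-\epsilon\,(r-k-\tfrac12).
$$

For large $L$ we have $\sqrt b\log L\le1$, so $|e_r|\le2\nu$ and $|g_r|\le3$. In model $\pm$, the $Y_i(r)$ are conditionally independent signs with means $\pm g_r(S_i)/6$, and all other potential outcomes are zero. Both models lie in $\mathcal P$. Their step effects are the constants $\pm\epsilon/6$.

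**Step 2: The divergence.** Let $E_0$ and $\|\cdot\|_p$ refer to the distribution in which scores are uniform and independent of $\omega$. Put

$$
\Lambda=\prod_i\{1+\lambda(S_i)\},\qquad G_r=g_r(S_{[r]}),\qquad\mathbf Z=(Z_{[1]},\dots,Z_{[L]}).
$$

Relative to that distribution of $\mathbf Z$ and two independent fair signs, a logged query has density

$$
f^\pm=E_0\left[\Lambda\,(1\pm y_kG_k/6)(1\pm y_{k+1}G_{k+1}/6)\mid\mathbf Z\right].
$$

Jensen's inequality and $\log(1+x)\ge x-x^2$ give $E_0[\Lambda\mid S]\ge e^{-1}$, so $f^\pm\ge1/(4e)$. The terms even in the sign cancel from $f^+-f^-$. Hence

$$
\chi^2\le C\sum_{r\in\{k,k+1\}}\big\|E_0[\Lambda G_r\mid\mathbf Z]\big\|_2^2. \tag{13}
$$

**Step 3: Linearization.** Write $\Lambda=\sum_{q\ge0}\Lambda_q$, where $\Lambda_q$ is the elementary symmetric polynomial of degree $q$ in the $\lambda(S_i)$. Given $\omega$, these terms are orthogonal, with second moments at most $\Xi^q/q!$, where $\Xi=L\int\lambda^2\le1$. The inequalities of Jensen and Khintchine give $E[\Xi^q]\le C\nu^{2q}$ for $q=2,3$.

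Reversing all the signs $\zeta_j$ shows that only odd $q$ contribute to $E_0[\Lambda\zeta(S_{[r]})\mid S]$, and only even $q$ contribute to $E_0[\Lambda\mid S]$. Since $|e_r|\le2\nu$,

$$
E_0[\Lambda G_r\mid S]=E_0[\Lambda_1\zeta(S_{[r]})\mid S]+e_r(S_{[r]})+\text{remainder}, \tag{14}
$$

and the remainder has $\|\cdot\|_2$ norm at most $C\nu^3\le C\nu b^2$.

Let $K(t)=\int_{-1/2}^{1/2}\kappa(t-u)\,du$. This function is 1-Lipschitz, vanishes for $t\ge1$, and satisfies $K(t)+K(-t)=1$. For $x\in[b,1-b]$, the nearest grid point $x_j$ is uniform on $[x-b/2,x+b/2]$, and $\int_0^1\kappa_j=x_j$. Thus

$$
E[\zeta(x)\lambda(y)]=\epsilon\{K((y-x)/b)-x\}.
$$

With $T_i^\pm=|S_{[r\pm i]}-S_{[r]}|$, we also have

$$
\sum_{i=1}^LK\Big(\frac{S_i-S_{[r]}}b\Big)=r-\tfrac12+\Gamma,\qquad\Gamma=\sum_{i\ge1}K(T_i^+/b)-\sum_{i\ge1}K(T_i^-/b).
$$

On the event $|LS_{[r]}-k|\le\sqrt L\log L$, the first two terms on the right of (14) therefore add up to exactly $\epsilon\Gamma$.

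Let $m=\lceil2Lb\rceil$, and let $\Gamma'$ keep only the terms of $\Gamma$ with $i\le m$. Then $\Gamma'=\Gamma$ unless $T_m^+<b$ or $T_m^-<b$. Each of these events has probability $P(\mathrm{Bin}(L,b)\ge m)\le e^{-Lb/3}$. By Hoeffding's inequality, the event in the previous paragraph fails with probability at most $2e^{-(\log L)^2/C}$.

These probabilities are smaller than any power of $1/L$, and the terms involved are at most $C\epsilon L$. Since $\nu b^2\ge\epsilon/L$, we obtain

$$
\big\|E_0[\Lambda G_r\mid\mathbf Z]\big\|_2\le\epsilon\,\big\|E_0[\Gamma'\mid\mathbf Z]\big\|_2+C\nu b^2. \tag{15}
$$

**Step 4: Covariates reveal little about $\Gamma'$.** Let $S^*$ be the ordered score vector obtained by reversing the order of the $2m$ spacings between $S_{[r-m]}$ and $S_{[r+m]}$. Uniform spacings are exchangeable, so this operation preserves the distribution. It exchanges $T_i^+$ and $T_i^-$ for $i\le m$, so it changes the sign of $\Gamma'$.

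A sum of $i\le2m$ spacings has the $\mathrm{Beta}(i,L+1-i)$ distribution, and its deviation from its mean has $\|\cdot\|_4$ norm at most $C\sqrt m/L$. Both $T_i^+-T_i^-$ and $S_{[i]}-S^*_{[i]}$ are differences of two such sums with equal means. Hence

$$
\|\Gamma'\|_4\le Cm\sqrt m/(Lb)\le C\sqrt{Lb}.
$$

Let $\mathcal H$ be the Hellinger distance between the distributions of $\mathbf Z$ given $S$ and given $S^*$. These are products of two-point distributions with probabilities in $[1/4,3/4]$. So $\mathcal H^2\le C\sum_{|i-r|<m}(S_{[i]}-S_{[i]}^*)^2$, which gives $\|\mathcal H\|_4\le Cm/L\le Cb$.

Take any $\phi(\mathbf Z)$ with $\|\phi\|_2=1$. Let $\Phi(S)$ and $\Psi(S)$ be the conditional means of $\phi$ and $\phi^2$. Cauchy–Schwarz gives $|\Phi(S)-\Phi(S^*)|\le\mathcal H\{2\Psi(S)+2\Psi(S^*)\}^{1/2}$. Therefore

$$
|E_0[\Gamma'\phi]|=\tfrac12\big|E_0[\Gamma'\{\Phi(S)-\Phi(S^*)\}]\big|\le\|\Gamma'\|_4\|\mathcal H\|_4\le C\sqrt{Lb^3}.
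$$

Taking the supremum over $\phi$ bounds $\|E_0[\Gamma'\mid\mathbf Z]\|_2$ by $C\sqrt{Lb^3}$. By (12), (13) and (15), $\chi^2\le C\epsilon_0^2/n$, which is at most $1/n$ for small $\epsilon_0$. The two-point bound with $s=\epsilon/6$ completes the proof. ∎

### A.4 Proof of Theorem 3

Consider $2h+2$ items with scores $t_1,\dots,t_{2h+2}$, and let $\varrho_l$ be the rank of $t_l$ among them. Set $c_r=0$ outside $\{1,\dots,h\}$. For $i\ne j$ define

$$
Q_{ij}(t)=1\{\varrho_i=h+1\}\,c_{h+1-\varrho_j}+1\{\varrho_i=h+2\}\,c_{\varrho_j-h-2}.
$$

**Lemma 4.** For every polynomial $P$ of total degree at most $d$, $\int_{[0,1]^{2h+2}}Q_{ij}(t)P(t)\,dt=0$.

**Proof.** *Step 1: One coordinate.* Fix $t_i=x\in(0,W)$ and a polynomial $g$ of degree at most $d$. I claim that

$$
\int_{[0,W]^{2h+1}}Q_{ij}(t)\,g(t_j)\,dt_{-i}=0. \tag{16}
$$

By symmetry the integral is the same for all $j\ne i$, so it suffices to show that its sum over $j$ vanishes.

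The region $\varrho_i=h+1$ has volume $\binom{2h+1}hx^h(W-x)^{h+1}$. By Lemma 2, the average of $\sum_jQ_{ij}g(t_j)$ on it is $xg'(x)/(h+1)$. The region $\varrho_i=h+2$ has volume $\binom{2h+1}hx^{h+1}(W-x)^h$, and the average on it is $-(W-x)g'(x)/(h+1)$. The two contributions cancel.

*Step 2: Change of scale.* Fix $t_i\in(0,1)$ and polynomials $p,q$ with $p(0)>0$. Define

$$
I(\eta)=\int_{[0,1]^{2h+1}}Q_{ij}(t)\,q(\eta t_j)\prod_{l\ne i,j}p(\eta t_l)\,dt_{-i}.
$$

Let $\Pi(x)=\int_0^xp$. For small $\eta>0$, the map $t\mapsto y=\Pi(\eta t)/\eta$ is increasing, so applying it to every coordinate preserves ranks. It gives

$$
I(\eta)=\int_{[0,\Pi(\eta)/\eta]^{2h+1}}Q_{ij}(y)\,g(\eta y_j)\,dy_{-i},\qquad g=(q/p)\circ\Pi^{-1}.
$$

The function $g$ is smooth near zero, and the domain stays bounded as $\eta\to0$. By (16), the Taylor polynomial of $g$ of degree $d$ contributes nothing, so $I(\eta)=O(\eta^{d+1})$.

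Since $I$ is a polynomial in $\eta$, its coefficients of orders $0,\dots,d$ vanish. These coefficients are polynomials in the coefficients of $p$. They therefore vanish for every $p$, without the restriction $p(0)>0$.

*Step 3: Polarization.* Take exponents $(e_l)_{l\ne i}$ with sum $e\le d$. Choose $q(x)=x^{e_j}$ and $p(x)=\sum_{l\ne i,j}\alpha_lx^{e_l}$. The function $Q_{ij}$ is symmetric in the coordinates other than $i$ and $j$. So the coefficient of $\eta^e\prod_{l\ne i,j}\alpha_l$ in $I$ is

$$
(2h)!\int Q_{ij}(t)\prod_{l\ne i}t_l^{e_l}\,dt_{-i}.
$$

This is zero by Step 2. Multiplying by a power of $t_i$ and integrating over $t_i$ covers every monomial. ∎

**Proof of the theorem.** Let $\mathcal W$ be the set of items at positions $k-h,\dots,k+h+1$. Let $\mathcal G$ be generated by $U$, the set $\mathcal W$, and the scores of the items outside it. These determine $x_0=S_{[k-h-1]}$ and $x_1=S_{[k+h+2]}$. Given $\mathcal G$, the scores in $\mathcal W$ have density proportional to $e^{\psi_U}$ on the cube $(x_0,x_1)^{2h+2}$.

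Rescale this cube to the unit cube, and call the resulting density $f$. If $x_1-x_0\le1$, the partial derivatives of $\log f$ of order $q$ are at most $M\ell^q$ for $1\le q\le d+1$. So $f\le C$, and its derivatives of order $d+1$ are at most $C\ell^{d+1}$. Thus $f$ is uniformly within $C\ell^{d+1}$ of a polynomial of degree $d$, and Lemma 4 gives

$$
|E[Q_{ij}\mid\mathcal G]|\le C\ell^{d+1},\qquad i\ne j\in\mathcal W. \tag{17}
$$

If $x_1-x_0>1$, then $\ell=1$ and (17) holds because $Q_{ij}$ is bounded.

For $i\in\mathcal W$, the definitions give

$$
A_k1\{X_i=k\}-B_k1\{X_i=k+1\}=\sum_{j\in\mathcal W\setminus\{i\}}Z_jQ_{ij}.
$$

By Assumption 2(i), the difference on the left of (9) therefore equals

$$
E\sum_{i\ne j\in\mathcal W}\mu_i(k+1)\,Z_j\,E[Q_{ij}\mid\mathcal G].
$$

Together with (17), this proves (9). Dividing by $|E[A_k]|\ge\gamma/L$ gives the claim about the probability limit. In the two cases named in the theorem, $|\tau_k^*|\le2$. The last claim then follows from (11) with $D=E[A_k]$, because $|A_k|,|B_k|\le C$. ∎

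**The logistic example.** The logistic log density has bounded derivatives of every positive order, so Assumption 2(ii) holds. Choose a constant $x_*$ with $P(S_i<x_*\mid U)\le\delta/2$ for all $i$. By Hoeffding's inequality, $S_{[k-h-1]}\ge x_*$ except with probability at most $Ce^{-L/C}$.

On that event, condition on $U$ and on the identities and scores of the first $k-h-1$ items. At least $\delta L$ scores remain. They are independent, and their hazard rates are bounded below by a positive constant. So $x_1-x_0$ is stochastically dominated by the $(2h+3)$-th smallest of $\lceil\delta L\rceil$ independent exponentials of fixed rate. Its moment of order $d+1$ is $O(L^{-(d+1)})$. ∎

### A.5 Proof of Theorem 4

In both parts, the outcomes at the two positions are conditionally independent signs, and all other outcomes are zero. The second model reverses the signs of the means in the first. The distribution of two signs is determined by their means and the mean of their product, and the reversal leaves the latter unchanged. So the logs agree whenever both observed outcomes have mean zero given $\mathbf Z$.

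**(a)** Let scores be i.i.d. uniform. Let $U=(U_1,\dots,U_L)$ consist of conditionally independent signs with $E[U_i\mid S]=S_i-1/2$. Given $U$, scores are independent with densities $1+U_i(s-1/2)$, so Assumption 2(ii) holds. For $r\in\{k,k+1\}$ set

$$
\mu_i(r)=\pm\frac12\Big(U_i+\frac12-\frac r{L+1}\Big).
$$

Since $E[U_{[r]}]=r/(L+1)-1/2$, both observed outcomes have mean zero. The step effect is $\pm1/(2L+2)$.

**(b)** Let $\omega=(\alpha,\beta)$ be uniform on $(-1/4,1/4)\times(1/4,1/2)$. Let scores be uniform, and let $Z_i$ be a sign with mean $\alpha+\beta S_i$. For a bounded function $\Delta(\omega,v,z)$, write $\Delta_r=\Delta(\omega,S_{[r]},Z_{[r]})$. The pairs $(E[\Delta_1\mid\mathbf Z],E[\Delta_2\mid\mathbf Z])$ form a subspace of the finite-dimensional space of pairs of functions of $\mathbf Z$. I claim that this subspace contains the constant pair $(-1,1)$.

Suppose $(\phi_1,\phi_2)$ is orthogonal to the subspace, so that $E[\phi_1\Delta_1+\phi_2\Delta_2]=0$ for every $\Delta$. Let

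$$
\Phi_r(\alpha,\beta,v,z)=E[\phi_r(\mathbf Z)\mid\omega,S_{[r]}=v,Z_{[r]}=z].
$$

This is a polynomial in $(\alpha,\beta,v)$. Orthogonality gives $p_1(v)\Phi_1+p_2(v)\Phi_2=0$ almost everywhere, and hence the polynomial identity

$$
(1-v)\Phi_1+(L-1)v\,\Phi_2=0.
$$

Setting $v=0$ shows that $\Phi_1(\alpha,\beta,0,z)=0$ for all $(\alpha,\beta)$. Rescaling $[v,1]$ to $[0,1]$ then gives

$$
\Phi_1(\alpha,\beta,v,z)=\Phi_1(\alpha+\beta v,\,\beta(1-v),\,0,\,z)=0.
$$

So $\Phi_2=0$ as well, and $E[\phi_1]=E[\phi_2]=0$. The pair $(-1,1)$ is thus orthogonal to the orthogonal complement of the subspace, which proves the claim.

Choose $\Delta$ that yields $(-1,1)$, and let $\epsilon=1/(1+\sup|\Delta|)$. Give $Y_i(1)$ the mean $\pm\epsilon\{\Delta(\omega,S_i,Z_i)+1\}$ and $Y_i(2)$ the mean $\pm\epsilon\{\Delta(\omega,S_i,Z_i)-1\}$. Both observed outcomes have mean zero given $\mathbf Z$, and the step effect is $\pm2\epsilon$. ∎
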